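# Positivity of the Leading Eigenvector: Necessary and Sufficient Conditions in the Probabilistic Perron-Frobenius Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for feature weighting and synchronization need the leading eigenvector of a matrix to be positive even though the matrix has negative entries. The probabilistic Perron-Frobenius theorem of Wolf and Shashua states that this happens with high probability for symmetric matrices whose entries are i.i.d., Gaussian or bounded, and of positive mean.

In this work we determine all the distributions for which that theorem is true. If an entry $X$ can be negative, the leading eigenvector is positive with high probability if and only if $t^2P(|X|\ge t)\to0$ and $EX>0$. No regularity or moment assumption is made. We also give a necessary and sufficient condition when the mean decays regularly with the dimension, together with the limiting probability at the transition. In particular, the Gaussian threshold $\sqrt{2\log n/n}$ for the mean is valid for unit-variance noise $\xi$ exactly when $t^4P(|\xi|\ge t)=o(\log^2t)$.

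## 1. Introduction

Many spectral procedures read their answer from the entries of one eigenvector. In the $Q-\alpha$ algorithm of Wolf and Shashua (2005) these entries are feature weights, which must share a sign. In $\mathbb Z_2$ synchronization, exact recovery means that the leading eigenvector is positive after a change of signs. In both cases the matrix has negative entries, so the classical Perron-Frobenius theorem does not apply.

Earlier work falls into three groups. The first keeps the distribution of the entries fixed. Building on Füredi and Komlós (1981), Wolf and Shashua (2005, Theorem 10) proved positivity for Gaussian entries of mean $\mu>0$ and extended the result to bounded entries.

The second group lets the mean decay. For standard Gaussian noise, Abbe et al. (2020, Section 3.1) proved that $n\mu^2\ge(2+\epsilon)\log n$ suffices, which matches the exact recovery threshold (Bandeira et al., 2017). Their general entrywise bounds, and later ones such as those of Lei (2019), give sufficient conditions for other noise with well-concentrated rows. Chen and Kunisky (2025) study universality of entrywise fluctuations. Bizeul and Najim (2021) found the analogous threshold for positive solutions of Gaussian linear systems. Their heuristic for the critical case anticipates the factor $\sqrt e$ in Corollary 6 below.

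The third group concerns heavy tails, where the largest entry can determine the leading eigenvalue (Soshnikov, 2004; Auffinger et al., 2009). Diaconu (2022) describes how this entry competes with a rank-one signal. Exact tail conditions are known for the Tracy-Widom law (Lee and Yin, 2014) and for the error in estimating a rank-one direction (Vianna, 2026). We know of no such condition for positivity.

In this paper we find the exact conditions. *Positivity can fail because Gaussian-sized fluctuations push one coordinate below zero, or because a single entry, of either sign, exceeds the signal $n\mu$.* There are three results. First, we characterize the fixed distributions for which the Wolf-Shashua theorem holds. Second, for a decaying mean we give a necessary and sufficient condition and a limit formula that contains both obstructions. Third, we sharpen the threshold of Abbe et al. to its critical window, with a Poisson law, and extend it to the largest possible class of unit-variance noise distributions.

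The proofs use several known ideas: leave-one-out analysis (Zhong and Boumal, 2018; Abbe et al., 2020), the separation of large entries used in the heavy-tailed literature, the Poisson recursion behind the method of Chen (1975), and a choice of scales in the manner of Pólya peaks.

## 2. Algebraic Conditions for Positivity

Write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, $\mathbf e=\mathbf 1/\sqrt n$, and $\lambda(G)$ for the largest eigenvalue of $G$. For an $n\times n$ matrix $G=\mu J+W$ with $\mu>0$, put

$$L=n\mu,\qquad \theta=\mu\sqrt n,\qquad \ell=\log n .$$

We abbreviate "with probability $1-o(1)$" to w.h.p.

**Definition 1 (Perron Matrix)** *A real symmetric matrix is Perron if its largest eigenvalue is simple and has a strictly positive eigenvector. For a random $n\times n$ matrix, $P_n$ denotes the probability of this event.*

### 2.1 Deleting One Row

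When the noise is small in norm, the sign of each coordinate equals the sign of a linear form in the corresponding row.

**Lemma 2** *Let $G=\mu J+W$ be symmetric with $\|W\|\le\epsilon L$, where $n^{-1/2}\le\epsilon\le\epsilon_0$ and $\epsilon_0$ is a small absolute constant. Let $H$ be $G$ with row and column $i$ deleted, and let $g$ be column $i$ without its diagonal entry. Then $\lambda=\lambda(G)$ and $\lambda'=\lambda(H)$ are simple and equal $(1+O(\epsilon))L$. Their unit eigenvectors $v,u$, oriented to have positive sum, are within $O(\epsilon)$ of the normalized all-ones vectors.*

*For $z\ge\lambda'$, let $K(z)$ be the inverse of $z-H$ on $u^\perp$, with $K(z)u=0$. Put $K=K(\lambda')$, and let $v'$ be $v$ without coordinate $i$. Then $\|K(z)\|\le2/L$ and*

$$v_i=(1+O(\epsilon))\,g^\top u/L,\tag{1}$$

$$v'=au+v_i(Kg+r),\tag{2}$$

*where $1-O(\epsilon)\le a\le1$, $r\perp u$, $\|Kg+r\|=O(\epsilon)$ and $\|r\|=O(v_i^2)$. In particular $\|u\|_\infty\le2\|v\|_\infty$.*

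**Proof:** The statements about $\lambda,\lambda',v,u,\|K(z)\|$ and $a=u^\top v'$ follow from the Weyl and Davis-Kahan inequalities. Also $\|g\|,|G_{ii}|\le2\epsilon L$. Projecting $Hv'+v_ig=\lambda v'$ on $u^\perp$ and on $u$ gives

$$v'=au+v_iK(\lambda)g,\qquad (\lambda-\lambda')\,u^\top v'=v_i\,g^\top u.\tag{3}$$

Row $i$ of $Gv=\lambda v$ now reads $(\lambda-G_{ii}-g^\top K(\lambda)g)v_i=a\,g^\top u$, which proves (1). Hence $\lambda-\lambda'=O(Lv_i^2)$. The resolvent identity then bounds $r=(K(\lambda)-K)g$. □

### 2.2 Deleting Two Rows

A large off-diagonal entry forces a large eigenvalue, because $\lambda(G)\ge|G_{12}|+(G_{11}+G_{22})/2$. The eigenvector then inherits signs from the first two columns.

**Lemma 3** *Let $H$ be a symmetric matrix $G$ with rows and columns $1,2$ deleted, and let $x,y$ be the first two columns of $G$ without their first two entries. Suppose $\lambda=\lambda(G)>\lambda(H)$, and put $D=(\lambda-H)^{-1}H$. If $(x+Dx)_j<0$ and $(y+Dy)_j<0$ for some $j$, then $G$ is not Perron.*

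**Proof:** The lemma will be used only with $\lambda>0$, but the case $\lambda\le0$ must be excluded, so we take $\lambda>0$ as part of the hypothesis. If $Gv=\lambda v$, then $\lambda v_j=v_1(x+Dx)_j+v_2(y+Dy)_j$ for $j\ge3$. Thus $v_1,v_2,v_j$ cannot all be positive. □

## 3. Positivity for a Fixed Distribution

If the entries are non-negative and not identically zero, the matrix is irreducible w.h.p. and the classical theorem applies. The following theorem covers every distribution that takes negative values.

**Theorem 4 (Exact Probabilistic Perron-Frobenius)** *Let $X$ be any real random variable with $P(X<0)>0$. Let $G$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent copies of $X$. Then $P_n\to1$ if and only if*

$$\lim_{t\to\infty}t^2P(|X|\ge t)=0\qquad\text{and}\qquad EX>0 .$$

*In that case the leading unit eigenvector satisfies $\max_i|\sqrt n\,v_i-1|\to0$ in probability.*

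**Proof:** See Appendix B.

The tail condition ensures that $EX$ exists, and it allows infinite variance. It restricts the positive tail as well as the negative one. For example, let $P(X\ge t)=(2+t)^{-3/2}$ for $t\ge-1$. Then $EX=1$ and all row sums are positive w.h.p., yet $P_n\not\to1$. Replacing $X$ by $\min(X,b)$ for a large constant $b$ restores $P_n\to1$. Increasing the entries can therefore destroy positivity.

## 4. Positivity for a Vanishing Mean

Fix $\xi$ with $E\xi=0$ and $E\xi^2=1$. Let $G=\mu_nJ+W$, where $W$ is symmetric with independent copies of $\xi$ on and above the diagonal. With $\Phi$ the standard normal distribution function, put

$$T(t)=P(|\xi|\ge t),\qquad p=\Phi\big(-\sqrt{\theta^2-1}\big).$$

A qualitative argument, which is not a proof, explains the answer. The linear form in (1) has variance one and mean close to $\sqrt{\theta^2-1}$, so about $np$ coordinates should be negative. Separately, about $n^2T(L)/2$ entries exceed $L$ in modulus, and any one of them should trigger Lemma 3.

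Recall that $\mu_n$ is regularly varying if $\mu_{\lfloor xn\rfloor}/\mu_n$ converges to a fixed power of $x$ for all $x>0$. Examples are the sequences $n^{-a}(\log n)^b$.

**Theorem 5 (Vanishing Mean)** *Let $\mu_n>0$ be regularly varying, with $\mu_n\to0$ and $n\mu_n^2\to\infty$.*

*(i) $P_n\to1$ if and only if*

$$n^2T(n\mu_n)\to0\qquad\text{and}\qquad n\mu_n^2-2\log n+\log\log n\to\infty.\tag{4}$$

*(ii) If $n^2T(n\mu_n)\to\kappa\in[0,\infty)$, then*

$$P_n=\exp\Big(-\frac\kappa2-n\Phi\big(-\sqrt{n\mu_n^2-1}\big)\Big)+o(1).\tag{5}$$

**Proof:** See Appendix C.

**Corollary 6 (Range of the Gaussian Threshold)** *Suppose $t^4T(t)=o(\log^2t)$. Then $P_n=e^{-np}+o(1)$ for every positive sequence $\mu_n$ with $\liminf n\mu_n^2/\log n>0$, regularly varying or not. If*

$$n\mu_n^2=2\log n-\log\log n+c+o(1),$$

*the number of non-positive entries of the leading eigenvector, oriented to have positive sum, converges in law to a Poisson variable of mean $e^{(1-c)/2}/(2\sqrt\pi)$.*

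*If the tail condition fails, then $P_n\not\to1$ for $\mu_n=A\sqrt{\log n/n}$, however large the constant $A$ is.*

**Proof:** See Appendix C.

Formula (5) also describes heavier tails. If $T(t)\sim bt^{-\alpha}$ with $2<\alpha<4$ and $\mu_n=xn^{2/\alpha-1}$, then $P_n\to\exp(-bx^{-\alpha}/2)$. If $T(t)\sim bt^{-4}\log^2t$, both obstructions are present in the window of Corollary 6, and the Gaussian limit is multiplied by $e^{-b/32}$.

## 5. Conclusions

Theorem 4 settles the question of Wolf and Shashua for every fixed distribution. Theorem 5 settles its vanishing-mean version for finite variance and regularly varying means with $n\mu_n^2\to\infty$. Both theorems keep the independence assumption of the original model. They make no claim about the dependent matrices that arise inside the $Q-\alpha$ iteration.

## Appendix A. Matrices without Outliers

**Preliminaries:** Constants $C,c>0$ may change from line to line. We use three known results, in which the $Y_j$ are independent.

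- *Bernstein and Chernoff.* If the $Y_j$ are centered and bounded by $b$, with total variance $V$, then $P(|\sum Y_j|\ge s)\le2\exp(-s^2/(2V+2bs/3))$. If instead $0\le Y_j\le b$, then $P(\sum Y_j>2\sum EY_j+2b\ell)\le n^{-2}$.
- *Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13).* A symmetric matrix with independent centered entries on and above the diagonal, bounded by $b$ and of variance at most $\sigma^2$, has norm at most $C(\sigma\sqrt n+b\sqrt\ell)$ w.h.p.
- *Feller (1943).* If the $Y_j$ are centered and bounded by $b_n$, with total variance one, and if $x_n\ge1$ and $b_nx_n^3\to0$, then $P(\sum Y_j\le-x_n)=(1+o(1))\Phi(-x_n)$.

In this appendix the entries of $W$ on and above the diagonal are independent copies of a variable $\zeta$, whose law may depend on $n$. Given $\tau>0$, call an entry *large* if its modulus is at least $\tau$. A superscript $\circ$ means that large entries are replaced by zero.

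**Lemma 7** *Suppose that*

$$P(|\zeta|\ge\tau)\le n^{-2+o(1)},\qquad|E\zeta^\circ|\le n^{-1+o(1)},\qquad E(\zeta^\circ)^2\le2.\tag{6}$$

*Then w.h.p. no diagonal entry is large, no row has two large entries, and*

$$\|W\|\le\max|W_{ij}|+C(\sqrt n+\tau\sqrt\ell).$$

*If $w$ consists of at most $n$ independent copies of $\zeta$ and $z$ is fixed, then with probability at least $1-n^{-4}$,*

$$|z^\top w^\circ|\le C(\sqrt\ell\,\|z\|+\tau\ell\,\|z\|_\infty).\tag{7}$$

**Proof:** A union bound gives the first two claims. They imply $\|W-W^\circ\|\le\max|W_{ij}|$. We have $\|EW^\circ\|\le n^{o(1)}$, and the Bandeira-van Handel bound applies to $W^\circ-EW^\circ$. Bernstein's inequality gives (7). □

**Definition 8 (Tame Sequence)** *The matrices $G=\mu J+W$ are tame if, with $\tau=L/\ell^{10}$:*

1. *$\theta\to\infty$, and $\max|W_{ij}|/L\to0$ in probability;*
2. *condition (6) holds;*
3. *either $\theta^2/\ell\to\infty$ or $E(\zeta^\circ)^2=1+o(1/\ell)$.*

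**Proposition 9** *Let $G$ be tame, and let $v$ be its leading unit eigenvector, oriented to have positive sum.*

*(a) W.h.p. $\max_i|\sqrt n\,v_i-1|\le C_0\sqrt\ell/\theta+o(1)$, for an absolute constant $C_0\ge1$.*

*(b) If $1\le m\le n$ and $mp\to\Lambda<\infty$, then $N=\#\{i\le m:v_i\le0\}$ converges in law to Poisson$(\Lambda)$. Moreover, w.h.p. $|v_i|\ge\ell^{-2}n^{-1/2}$ for all $i\le m$.*

*(c) $P_n=e^{-np}+o(1)$.*

**Proof:** By Lemma 7 we can choose $\epsilon\to0$, with $\epsilon\ge\max(4/\theta,1/\ell)$, such that $\|W\|\le\epsilon L$ w.h.p. For each $i$ we use $H,u,K,g$ from Lemma 2 and write $g=\mu\mathbf 1+w$. The vector $w$ is independent of $H$.

*Part (a).* We have $\mu\mathbf 1^\top u=(1+O(\epsilon))\theta$. Row $i$ has at most one large entry, and it contributes at most $\epsilon L\|u\|_\infty$ to $w^\top u$. Apply (7) conditionally on $H$ and use (1). W.h.p., for every $i$,

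$$|\sqrt n\,v_i-1|\le C\big(\sqrt\ell/\theta+\epsilon+\epsilon\sqrt n\,\|v\|_\infty\big).$$

Take the maximum over $i$ and absorb the last term.

*Part (b).* If $\theta\ge2C_0\sqrt\ell$, then $\Lambda=0$ and (a) suffices. Passing to subsequences, we may therefore assume $\theta\le2C_0\sqrt\ell$. Then $E(\zeta^\circ)^2=1+o(1/\ell)$ and $\tau\le\sqrt n/\ell^9$. By (a), $\|v\|_\infty\le\sqrt{\ell/n}$ w.h.p.

*Step 1: the mean of the linear form.* Let $\Pi=I-\mathbf e\mathbf e^\top$. We first show that $\|\Pi W\mathbf e\|^2/n\to1$ in probability.

The row sums $R_i$ of $W^\circ$ satisfy $ER_i^2=(1+o(1))n$ and $ER_i^4=O(n^2)$. Distinct rows share only one entry, so

$$\mathrm{Cov}(R_i^2,R_j^2)=\mathrm{Var}\big((\zeta^\circ)^2+2(n-1)\zeta^\circ E\zeta^\circ\big)=o(n).$$

Chebyshev's inequality gives $\|W^\circ\mathbf e\|^2/n\to1$. Also $E(\mathbf e^\top W^\circ\mathbf e)^2\le n^{o(1)}$. W.h.p. there are at most $n^{1/4}$ large entries, so $\|(W-W^\circ)\mathbf e\|^2\le n^{1/4}\theta^2=o(n)$. This proves the claim.

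Projecting $Gv=\lambda v$ gives $(\lambda-\Pi W\Pi)\Pi v=(\mathbf e^\top v)\Pi W\mathbf e$. Hence $\|\Pi v\|^2=(1+o(1))/\theta^2$, that is, $(\mu\mathbf 1^\top v)^2=\theta^2-1+o(1)$. By (2), the vector $u$ extended by zero is within $O(\sqrt{\ell/n})$ of $v$.

If $\epsilon$ tends to zero slowly enough, the following events therefore hold for all $i$ w.h.p.:

$$\mathcal A_i=\Big\{\|H-\mu J\|\le\epsilon L,\ \ \|u\|_\infty\le\ell/\sqrt n,\ \ |(\mu\mathbf 1^\top u)^2-(\theta^2-1)|\le\epsilon\Big\}.$$

The event $\mathcal A_i$ depends only on $H$.

*Step 2: rows without large entries.* Let $\mathcal B_i$ be the event that row $i$ has no large entry and

$$\|w\|\le2\sqrt n,\qquad|g^\top u|\le\ell,\qquad\|Kg\|_\infty\le\ell^{-8}.$$

Fix $H\in\mathcal A_i$. Apply Chernoff's bound to $\|w^\circ\|^2$, and (7) to $u$ and to the rows of $K$. Since $\|\mu K\mathbf 1\|\le2/\sqrt n$, the probability that row $i$ has no large entry but $\mathcal B_i$ fails is at most $2n^{-2}$.

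Now condition also on row $i$ having no large entry, an event of probability $1-o(1)$. Then $u^\top w$ is a sum of independent terms bounded by $\ell^{-8}$. Its mean has modulus at most $n^{-1/2+o(1)}$, and its variance is $1+o(1/\ell)$. For $|z|\le2/\ell$, the standardized distance from $z$ to the mean of $g^\top u$ thus has square $\theta^2-1+o(1)$. By Feller's theorem, $g^\top u\le z$ has probability $(1+o(1))p$. Consequently, uniformly over $H\in\mathcal A_i$,

$$P(\mathcal B_i,\ g^\top u\le0\mid H)=\frac{\Lambda+o(1)}m,\qquad P(\mathcal B_i,\ |g^\top u|\le1/\ell\mid H)=\frac{o(1)}m.\tag{8}$$

On $\mathcal A_i\cap\mathcal B_i$ we have $\|W\|\le\epsilon L+2\sqrt n+\tau\le2\epsilon L$, so Lemma 2 applies everywhere on this event. It shows that $v_i$ has the sign of $g^\top u$, that $|v_i|\le2\ell/L$, and that

$$\|v'-au\|_\infty\le\ell^{-6}/L.\tag{9}$$

*Step 3: rows with a large entry.* We claim that w.h.p. every such row $i\le m$ has $v_i\ge1/(4\sqrt n)$.

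If $\theta^2\le\ell$, then $m\le n^{1/2+o(1)}$, and w.h.p. there is no such row.

If $\theta^2>\ell$, part (a) gives $\|u\|_\infty=O(n^{-1/2})$, so the large entry contributes $O(\epsilon\theta)$ to $g^\top u$. Given $H\in\mathcal A_i$ and that $W_{ij}$ is large, Bernstein's inequality bounds the probability of $|u^\top w^\circ|\ge\theta/2$ by $2n^{-c}$. The union over pairs $(i,j)$ has probability at most $n^2\cdot n^{-2+o(1)}\cdot2n^{-c}=o(1)$. The claim follows from (1).

Together with (1) and (8), this shows that w.h.p. $|v_j|\ge1/(2\ell L)$ for every $j\le m$. Since $L=\theta\sqrt n$, the lower bound in (b) follows.

*Step 4: the Poisson recursion.* Let $\mathcal C_i$ be the event that $|u_j|\ge1/(4\ell L)$ for all $j\le m$ with $j\ne i$. Let $N_i$ count the non-positive coordinates among these $u_j$. Both depend only on $H$.

By Step 3 and (9), w.h.p. $\mathcal C_i$ holds for every $i$ for which $\mathcal B_i$ holds. On $\mathcal A_i\cap\mathcal B_i\cap\mathcal C_i$, (9) shows that $u_j$ and $v_j$ have the same sign for these $j$. Hence

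$$N=N_i+1\{g^\top u\le0\}.\tag{10}$$

In particular $N_1=N$ w.h.p., because $p\to0$.

Let $Z_i$ be the indicator of $\mathcal A_i\cap\mathcal B_i\cap\mathcal C_i\cap\{g^\top u\le0\}$. We always have $\sum_{i\le m}Z_i\le N$, and equality holds w.h.p. By (8), $N$ is therefore tight. By (10), for every fixed integer $k\ge0$,

$$\sum_{i\le m}Z_i\,1\{N_i=k\}\le(k+1)\,1\{N=k+1\},$$

again with equality w.h.p. Both sides are bounded by $k+1$, so their expectations differ by $o(1)$. Exchangeability and (8) give

$$(k+1)P(N=k+1)=\Lambda P(N=k)+o(1).$$

Every subsequential limit law satisfies this recursion exactly, and so it is Poisson$(\Lambda)$.

*Part (c).* Along a subsequence with $np\to\Lambda<\infty$, take $m=n$. Along one with $np\to\infty$, take $m=\lfloor\Lambda/p\rfloor$, which gives $\limsup P_n\le e^{-\Lambda}$ for every $\Lambda>0$. □

## Appendix B. Proof of Theorem 4

In this appendix $T(t)=P(|X|\ge t)$ and $\Psi(s)=\int_0^sT$.

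We use an elementary fact about peaks. If $F\ge0$ is locally bounded and $\limsup_{t\to\infty}F(t)>0$, there are a constant $C$ and a sequence $t\to\infty$ such that

$$F(t)\ge1/C,\qquad F(z)\le CF(t)\quad\text{for all }z\le t.\tag{11}$$

For bounded $F$, take points where $F$ exceeds half its limit superior. Otherwise take points where $F$ exceeds half its supremum on $[0,R]$, and let $R\to\infty$.

The next lemma replaces any regularity assumption on the tail.

**Lemma 10 (Choice of Scales)** *If $\limsup t^2T(t)>0$, there are a constant $C$ and a sequence of pairs $(t,s)$, with $t\to\infty$, $T(t)>0$ and $s\in(0,\infty]$, such that*

$$T(z)\le C(t/z)^2T(t)\ \ (0<z\le t),\qquad T(s)\le C\sqrt{T(t)},\qquad\Psi(s)^2\le Ct\sqrt{T(t)}.$$

**Proof:** If $E|X|<\infty$, apply (11) to $z^2T(z)$ and take $s=\infty$. Otherwise put $r(z)=-\log T(z)/\log z$. Then $\alpha=\liminf_{z\to\infty}r(z)$ lies in $[0,1]$.

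Suppose $\alpha>0$. Choose $0<a<\alpha<b\le2$ with $1/a-1/b\le1/2$. Applying (11) to $z^bT(z)$ gives the first inequality and $t\ge cT(t)^{-1/b}$. Since $T(z)\le Cz^{-a}$, the choice $s=T(t)^{-1/(2a)}$ gives the second. The third follows from

$$\Psi(s)^2\le CT(t)^{1-1/a}\le CT(t)^{1/2-1/b}\le Ct\sqrt{T(t)}.$$

Suppose $\alpha=0$. Fix $z_0>1$ with $T(z_0)<1$. On $[z_0,\infty)$ the function $r$ is positive and lower semicontinuous. Its minimizers $t$ on $[z_0,R]$ therefore satisfy $t\to\infty$ and $\beta=r(t)\to0$ as $R\to\infty$. Eventually $T(z)\le2z^{-\beta}$ on $(0,t]$, while $T(t)=t^{-\beta}$. This gives the first inequality. With $s=\sqrt t$ we get $T(s)\le2\sqrt{T(t)}$ and $\Psi(s)^2\le16\,tT(t)$. □

**Sufficiency.** Put $\mu=EX$ and $\xi=X-\mu$. The tail condition gives

$$P(|\xi|\ge z)=o(z^{-2}),\qquad E[|\xi|;|\xi|\ge z]=O(1/z),\qquad E[\xi^2;|\xi|<z]=O(\log z).$$

Using these with $z=\mu n/\ell^{10}$, and with $z$ any constant multiple of $n$, shows that $G/\ell$ is tame. Its parameter $\theta$ equals $\mu\sqrt n/\ell$. Proposition 9(a) gives the conclusion.

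**Necessity of the tail condition.** Suppose that it fails, and take $(t,s)$ from Lemma 10. Fix $c>0$ with $q=P(X\le-c)>0$. For a small constant $\delta>0$, put $n=\lfloor\sqrt{\delta/T(t)}\rfloor$. Then

$$n^2T(t)\to\delta,\qquad nT(s)\le C\sqrt\delta,\qquad n\Psi(s)^2/t\le C\sqrt\delta.$$

We first bound the absolute row sums. The first inequality of Lemma 10 has three consequences.

- With probability $1-O(\delta)$, all entries have modulus below $t/16$.
- We have $T(t/\ell^2)\le C\ell^4/n^2$, so w.h.p. no row has two entries of modulus at least $t/\ell^2$.
- We have $n\Psi(t)\le n\int_0^t\min(1,C\delta t^2/(nz)^2)\,dz\le C\sqrt\delta\,t$.

Apply Chernoff's bound to the entries of modulus below $t/\ell^2$. With probability $1-O(\delta)-o(1)$, every absolute row sum is at most $t/16+C\sqrt\delta\,t+2t/\ell\le t/8$.

Take $H,x,y$ as in Lemma 3, keeping the original indices. Let $\omega^\top$ be row 3 of $\sum_{k\ge1}(2|H|/t)^k$, where absolute values are entrywise. Define an event $\mathcal E$, independent of $G_{12}$, by three conditions:

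1. After $G_{12}$ and $G_{21}$ are set to zero, all absolute row sums are at most $t/8$.
2. $x_3,y_3\le-c$.
3. $\omega^\top(|x|+|y|)<c$.

When the absolute row sums of $H$ are at most $t/8$, we have $\|\omega\|_1\le3\sum_j|H_{3j}|/t$. Outside an event of probability at most $3nT(s)$, the first three rows have all entries below $s$ in modulus. Restricted to these two events, $\omega^\top(|x|+|y|)$ has expectation at most $6n\Psi(s)^2/t$, because $x,y$ are independent of $H$. Markov's inequality now gives

$$P(\mathcal E)\ge q^2-O(\sqrt\delta)-o(1)\ge q^2/2$$

for small $\delta$.

On $\mathcal E\cap\{|G_{12}|\ge t\}$ we have $\lambda\ge t/2>\|H\|$, so $D=\sum_{k\ge1}(H/\lambda)^k$. Thus $(x+Dx)_3\le-c+\omega^\top|x|<0$, and likewise for $y$. By Lemma 3, $G$ is not Perron.

Relabeling gives such an event for each pair of indices. These events are disjoint, since each identifies the only pair whose entry has modulus at least $t$. Along our sequence of dimensions,

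$$1-P_n\ge\binom n2T(t)\,\frac{q^2}2\longrightarrow\frac{\delta q^2}4>0.$$

**Necessity of a positive mean.** Suppose that the tail condition holds and $EX\le0$. If $G$ and its minor $H$, with one index deleted, are both Perron, then the second identity in (3) and interlacing give $g^\top u\ge0$. That identity needs no bound on $W$. Since $g$ is independent of $H$, we can rule out $P_n\to1$ by showing that

$$P\Big(\sum u_jX_j<0\Big)\ge c>0$$

for all non-negative unit vectors $u$, in every dimension.

This is clear if $X$ is constant. Otherwise put $\xi_j=X_j-EX$ and $S=\sum u_j\xi_j$, so that $S\ge\sum u_jX_j$. Symmetrization, Jensen's inequality and Khintchine's inequality give $E|S|\ge cE|\xi_1|>0$.

Write $S=S_1+S_2$, where $S_1$ is the centered sum of the terms $u_j\xi_j1\{|u_j\xi_j|\le1\}$. The tail condition gives $E[|u_j\xi_j|^{3/2};|u_j\xi_j|>1]\le Cu_j^2$. The von Bahr-Esseen inequality states that $E|\sum Y_j|^{3/2}\le2\sum E|Y_j|^{3/2}$ for independent centered $Y_j$. It yields $\|S_2\|_{3/2}\le C$.

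With $\sigma^2=ES_1^2$ we have $ES_1^4\le3\sigma^4+4\sigma^2$. If $\sigma\ge1$, Hölder's inequality therefore gives $\sigma\le\sqrt7\,E|S_1|$. In either case,

$$\|S\|_{3/2}\le C(1+E|S|)\le C'E|S|.$$

Since $ES=0$, we have $\tfrac12E|S|=E[-S;S<0]\le\|S\|_{3/2}P(S<0)^{1/3}$. This is the required bound. □

## Appendix C. Proofs of Theorem 5 and Corollary 6

**Preliminaries:** Here $T(t)=P(|\xi|\ge t)$. The sequence $L_n=n\mu_n$ is regularly varying with some index $\rho\in[1/2,1]$. Hence $L_n=n^{\rho+o(1)}$ and $\max_{j\le xn}L_j/L_n\to x^\rho$ (Bingham et al., 1987, Chapter 1).

By Cauchy-Schwarz, $|E\xi^\circ|\le\sqrt{T(\tau)}$. Thus $\xi$ satisfies (6) whenever $T(\tau)\le n^{-2+o(1)}$.

Let $x,y$ be as in Lemma 3. Since $\mu_n\to0$, the law of large numbers gives a constant $c_0>0$ such that w.h.p.

$$\|x\|,\|y\|\le2\sqrt n,\qquad\#\{j:x_j,y_j\le-c_0\}\ge c_0n.\tag{12}$$

On this event, if $\lambda>\max(0,\lambda(H))$, Lemma 3 shows that $G$ is not Perron as soon as

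$$\|Dx\|^2+\|Dy\|^2<c_0^3n.\tag{13}$$

**Proof of Theorem 5(ii):** Monotonicity of $T$ and regular variation of $L_n$ give

$$n^2T(zL)\to\kappa z^{-2/\rho}\quad(z>0),\qquad T(t)\le t^{-2/\rho+o(1)}.\tag{14}$$

Put $h=\min(\ell,\theta^{1/4})$. Choose $\gamma\to0$, with $\gamma\ge1/\ell$, so slowly that $n^2T(\gamma L)\le\sqrt h$. Call $W_{ij}$ an *outlier* if $|W_{ij}|\ge\gamma L$. W.h.p. the outliers are off the diagonal, no row contains two, and the set $I$ of their rows has size at most $h$.

Let $S$ be the $I\times I$ matrix that holds the outliers and is zero elsewhere. It is a direct sum of $2\times2$ blocks. Let $M_1\ge M_2$ be the two largest moduli of outliers above the diagonal, taken to be zero if absent.

For fixed $\eta\in(0,1)$ consider the two cases

$$\text{(A)}\ \ M_1\le(1-\eta)L,\qquad\text{(B)}\ \ (1+\eta)\max(L,M_2)\le M_1\le L/\eta.$$

By (14), the points $|W_{ij}|/L$, $i\le j$, converge to a Poisson process on $(0,\infty)$ whose mean number of points above $z$ is $\kappa z^{-2/\rho}/2$. As $n\to\infty$ and then $\eta\to0$, the probabilities of (A) and (B) therefore tend to $e^{-\kappa/2}$ and $1-e^{-\kappa/2}$. It suffices to show that, for any sequence of such outlier configurations, the conditional probability of being Perron is $e^{-np}+o(1)$ in case (A) and $o(1)$ in case (B).

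Given the outliers, the other entries of $W$ are independent copies of $\xi$ conditioned on $|\xi|<\gamma L$. Write

$$G=\begin{pmatrix}S+R&Y^\top\\Y&H_*\end{pmatrix},$$

where $H_*$ has size $n'=n-|I|$.

The matrix $H_*$ is tame. Indeed, (14) gives $T(\tau)\le n^{-2+o(1)}$. If $\rho>1/2$, then $\theta^2/\ell\to\infty$. If $\rho=1/2$, then $E[\xi^2;|\xi|\ge\tau]\le n^{-1+o(1)}$. The conditioning changes the truncated moments only by a relative error of at most $n^{-2+o(1)}$.

Let $\lambda',u,K$ be the leading eigenvalue, leading eigenvector and restricted inverse of $H_*$, as in Lemma 2. They are independent of $Y$. W.h.p.

$$\|R\|\le h^2,\qquad\|Y\|\le h\sqrt n,\qquad\|Y^\top u-(\mu\mathbf 1^\top u)\mathbf 1\|\le h,\qquad\max|(KY)_{ji}|\le\ell^{-8}.\tag{15}$$

The first three bounds follow from Markov's inequality for the squared Frobenius norms. The last follows from (7), since w.h.p. the noise in $Y$ has no large entry. In particular, $G$ is within $o(L)$ in norm of both $S\oplus H_*$ and $S\oplus\mu J$.

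*Case (A).* By Weyl and Davis-Kahan, $\lambda=(1+o(1))L$ is simple, and $v$ can be oriented so that $a=u^\top v_{I^c}=1-o(1)$. As in Lemma 2,

$$v_{I^c}=au+K(\lambda)Yv_I,\qquad(\lambda-S-\Delta)v_I=aY^\top u,$$

where $\Delta=R+Y^\top K(\lambda)Y$. By (15), $\|\Delta\|=O(h^2L/\theta)$. Also $\|(\lambda-S)^{-1}\|\le2/(\eta L)$. Therefore

$$\big\|v_I-a(\mu\mathbf 1^\top u)(\lambda-S)^{-1}\mathbf 1\big\|=O(h^3/L)=o(\theta/L).$$

Each coordinate of $(\lambda-S)^{-1}\mathbf 1$ equals $1/(\lambda-s)$, where $s$ is the outlier in that row. So all coordinates of $v_I$ are positive and of order $\theta/L=n^{-1/2}$.

It follows that $\lambda-\lambda'=u^\top Yv_I/a=O(hL/n)$. The resolvent identity and (15) give

$$\|v_{I^c}-au\|_\infty=O\big(h\ell^{-8}n^{-1/2}+(h/n)^{3/2}\big)=o(\ell^{-2}n^{-1/2}).$$

Let $p'$ be the value of $p$ for $H_*$, and suppose $m\le n'$ and $mp'\to\Lambda<\infty$. By Proposition 9(b), w.h.p. $v_{I^c}$ and $u$ have the same signs on their first $m$ coordinates. The argument of Proposition 9(c) now shows that $G$ is Perron with conditional probability $e^{-n'p'}+o(1)$.

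If $\theta^2\le3\ell$, then $n'\mu^2=\theta^2+o(1)$, so $n'p'\sim np$. Otherwise both quantities tend to zero. This completes case (A).

*Case (B).* Relabel so that the largest outlier is $W_{12}$, and take $H,x,y$ as in Lemma 3. Then

$$\lambda\ge M_1-o(L),\qquad\lambda(H)\le\max(L,M_2)+o(L),$$

so $\|(\lambda-H)^{-1}\|\le2/(\eta L)$.

The entries of $x,y$ outside $I$ are conditioned on an event of probability $1-o(1)$. Hence (12) still holds w.h.p., and $\mathbf 1^\top x_{I^c}=o(n)$. Comparing $H$ with the corresponding minor of $S\oplus\mu J$ gives

$$\|Hx\|\le M_1h^2+\mu\sqrt n\,|\mathbf 1^\top x_{I^c}|+o(L)\|x\|=o(L\sqrt n).$$

The same bound holds for $y$. Thus (13) holds, and $G$ is not Perron. □

**Proof of Theorem 5(i):** Since $\Phi(-z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$, the second condition in (4) is equivalent to $np\to0$. In view of (ii), it remains to prove that the first condition is necessary.

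Suppose that it fails. Apply (11) to the sequence $k^2T(L_k)$. For infinitely many $k$, with $t=L_k$,

$$T(t)\ge\frac1{Ck^2},\qquad T(L_j)\le C(k/j)^2\,T(t)\quad(j\le k).\tag{16}$$

Fix a small $\eta>0$, then a much smaller $\delta>0$, and put $n=\lfloor\sqrt{\delta/T(t)}\rfloor$. By (16) and Chebyshev's inequality,

$$\sqrt\delta\,t-1\le n\le\sqrt{C\delta}\,k.$$

Thus $\log n\asymp\log k$. For small $\delta$ we also have $L_n\le\eta t$, and so $\sqrt n=o(t)$.

For $j=\lfloor\eta^3k\rfloor$ we eventually have $L_j\le\eta t$. Hence (16) gives $n^2T(\eta t)\le C\eta^{-6}\delta$. For each fixed $b\in(0,1)$ and $j=\lfloor k^{1-b}\rfloor$ we eventually have $L_j\le t/\ell$. Hence (16) also gives $T(t/\ell)\le n^{-2+o(1)}$, and Lemma 7 applies with $\tau=t/\ell$.

Take $H,x,y$ as in Lemma 3. Let $\mathcal E$ be the event that all entries of $W$ other than $W_{12}=W_{21}$ have modulus below $\eta t$, that $\|H\|\le3\eta t$, and that (12) holds. This event is independent of $W_{12}$. The estimates above give

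$$P(\mathcal E)\ge1-C\eta^{-6}\delta-o(1)\ge1/2.$$

On $\mathcal E\cap\{|W_{12}|\ge t\}$ we have $\lambda\ge t/2$ and $\|D\|\le12\eta$. So (13) holds for small $\eta$, and $G$ is not Perron. The corresponding events for different pairs are disjoint. Therefore

$$1-P_n\ge\frac12\binom n2T(t)\longrightarrow\frac\delta4>0.\qquad\square$$

**Proof of Corollary 6:** Suppose $t^4T(t)=o(\log^2t)$ and $L\ge c\sqrt{n\ell}$. Then $n^2T(zL)\to0$ for every $z>0$. With $\tau=L/\ell^{10}$ we also have $T(\tau)\le n^{-2+o(1)}$ and $E[\xi^2;|\xi|\ge\tau]\le n^{-1+o(1)}$. So $G$ is tame, and Proposition 9 applies. In the stated window, the normal tail asymptotics give $np\to e^{(1-c)/2}/(2\sqrt\pi)$.

Conversely, suppose $P_n\to1$ for $\mu_n=A\sqrt{\log n/n}$. Theorem 5(i) gives $n^2T(A\sqrt{n\log n})\to0$. By monotonicity of $T$, this is equivalent to $t^4T(t)=o(\log^2t)$. □
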